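\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tR}{\widetilde{R}}
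\newcommand{\op}{\mathrm{op}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\inde}{\perp\!\!\!\perp}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}

\title{Minimax Rates for Semi-Supervised Conditional Generation through Sufficient Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generation of $X\in\Rbb^d$ given $Y\in\Rbb^q$ from $n$ labeled and $N$ unlabeled observations, when the dependence passes approximately through a representation $R\in\Rbb^k$. For interpolation velocity fields of smoothness $\beta$ and $\alpha$, Liu, Jiao and Huang bounded the Kullback--Leibler risk for an early-stopped target by a conditional mutual information plus estimation errors of effective dimensions $q+k+1$ and $d+k+1$. We show that neither the latent dimension nor the time variable belongs in these exponents. Under the same smoothness and tail conditions, we attain the estimation error
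$n^{-2\beta/(2\beta+q)}+(n+N)^{-2\alpha/(2\alpha+d)}$
up to logarithmic factors, uniformly in the stopping time and also without early stopping. A minimax lower bound shows that both exponents are optimal. The rate is faster than the rates at which the two stages can be estimated separately. It is obtained by fitting the reconstruction kernel in operator norm and regressing the fitted densities on the labels. We also determine the optimal exponents at a fixed stopping time, and for a deterministic encoder without early stopping.
\end{abstract}

\section{Introduction}\label{sec:intro}

A conditional generative model estimates the law $P_{X\mid Y}$ of a high-dimensional object $X\in\Rbb^d$ given a condition $Y\in\Rbb^q$. Labeled pairs are often expensive, whereas copies of $X$ are cheap. The unlabeled copies become useful when $X$ depends on $Y$ through a representation $R\in\Rbb^k$ that is available without the label. Then $P_{X\mid Y}$ is the composition of a latent law $P_{R\mid Y}$ and a reconstruction kernel $P_{X\mid R}$, and only the first factor needs labels.

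\citet{liu2026} built their method RepG on this observation. They fit each factor by stochastic interpolation \citep{albergo2023} and stop the dynamics at time $1-\varepsilon$. Let $\tX$ and $\tR$ be the noisy versions of $X$ and $R$ at that time, and let
\[
\cR_\varepsilon(\widehat P)=\Ebb\big[\Dkl(P_{\tX\mid Y}\,\|\,\widehat P_{X\mid Y})\big],
\]
where the expectation is over $Y$ and the data. Suppose that the velocity fields of the two factors have H\"older smoothness $\beta$ and $\alpha$. For $n$ labeled and $N$ unlabeled observations, their main theorem states that, up to logarithmic factors in the last term,
\begin{equation}\label{eq:old}
\cR_\varepsilon(\widehat P^{\mathrm{RepG}})\le I(\tX;Y\mid\tR)
+C_\varepsilon\Big\{n^{-\frac{2\beta}{2\beta+q+k+1}}+(n+N)^{-\frac{2\alpha}{2\alpha+d+k+1}}\Big\}.
\end{equation}
The constant $C_\varepsilon$ diverges as $\varepsilon\to0$, and the first term need not vanish when $R$ is sufficient. Their lower bound concerns a different model, without a representation, so the optimal rate for this problem was left open.

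Each factor on its own is well understood. Minimax rates for conditional densities are governed by the sum of the dimensions of the response and the condition \citep{bilodeau2023,tang2025}. Corresponding guarantees for conditional diffusion models are given by \citet{fu2024}, and \citet{zhu2026} obtains Kullback--Leibler (KL) bounds without early stopping. Inserting optimal estimators of the two factors into the argument of \citet{liu2026} gives the estimation error
\begin{equation}\label{eq:plugin}
n^{-\frac{2\beta}{2\beta+q+k}}+(n+N)^{-\frac{2\alpha}{2\alpha+d+k}}.
\end{equation}
We regard \eqref{eq:plugin} as the benchmark to be improved. Other recent results on semi-supervised generation concern different models. \citet{chong2026} prove Wasserstein bounds for autoencoders, and \citet{su2026} treat finitely many labels under an alignment condition on the score losses.

We show that the composition can be learned faster than its factors. Our contributions are the following.
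\begin{enumerate}
\item We construct an estimator whose estimation error is
\begin{equation}\label{eq:new}
\Delta_{n,N}=n^{-\frac{2\beta}{2\beta+q}}+(n+N)^{-\frac{2\alpha}{2\alpha+d}}
\end{equation}
up to logarithmic factors, uniformly over $\varepsilon\in[0,1/2]$ (Theorem~\ref{thm:main}). Its structural bias is at most $(1+1/\log n)I(X;Y\mid R)$, which vanishes under sufficiency.
\item We prove that both terms of \eqref{eq:new} are necessary (Theorem~\ref{thm:lower}).
\item For fixed $\varepsilon>0$, we show that \eqref{eq:old} can be replaced by a bound with exactly the same bias and the single estimation term $n^{-2\beta/(2\beta+q)}$ (Theorem~\ref{thm:fixed}). For a deterministic encoder and $\varepsilon=0$, the reconstruction kernel is singular, and we show that $k$ must then reappear in the first exponent (Proposition~\ref{prop:det} and Theorem~\ref{thm:lower}).
\end{enumerate}
Our estimators are explicit conditional densities built from piecewise polynomials. We do not claim that the neural network estimator RepG attains these rates.

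Several ingredients are borrowed. \citet{zhang2020} and \citet{loffler2021} use operator-norm concentration to estimate transition kernels that have low rank or rapidly decaying singular values; we make no such assumption. Fitting a matrix through the operator norm of a residual follows the matrix Dantzig selector of \citet{candes2011}. Regression on responses imputed from an intermediate variable appears in \citet{yamane2021} and \citet{xia2024}. Our last step is the progressive mixture of \citet{yang1999} and \citet{catoni2004}.

Section~\ref{sec:model} describes the model and explains where the gain comes from. Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\paragraph{Notation.}
We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2 I)$ and $\varphi=\varphi_1$. For $s>0$, let $\underline s=\lceil s\rceil-1$. The H\"older norm $\|\psi\|_{s,\rho}$ is the smallest number that bounds, on the cube $[-\rho,\rho]^{d_0}$, all derivatives of $\psi:\Rbb^{d_0}\to\Rbb$ of order at most $\underline s$ and the $(s-\underline s)$-H\"older constants of those of order $\underline s$. For a vector field we take the maximum over components. Positive constants $C,c$ depend only on the dimensions and on the quantities in the assumptions. The letter $L$ denotes a factor $C(\log n)^c$. All three may change from line to line. Statements are made for $n\ge n_0$, where $n_0$ is a constant of the same kind.

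\section{Representation-based conditional generation}\label{sec:model}

\subsection{Model and interpolation paths}

Let $(X,R,Y)$ be a random vector in $\Rbb^d\times\Rbb^k\times\Rbb^q$ with $k<d$. The labeled sample $\cD_l$ consists of $n$ independent copies of $(X,R,Y)$. The unlabeled sample $\cD_u$ consists of $N\ge0$ further independent copies of $(X,R)$. This includes the case of a known encoder $R=R(X)$, considered by \citet{liu2026}. It also allows $R$ to be an auxiliary measurement recorded with $X$. Remark~\ref{rem:det} explains why the distinction matters.

Fix schedules $a_t,b_t$ with $a_0=b_1=1$ and $a_1=b_0=0$. For a generic pair $(U,V)$ and an independent standard Gaussian vector $Z$, put $U_t=a_tZ+b_tU$. The velocity field of $U$ given $V$ is
\[
v_{U\mid V}(t,z;y)=\Ebb[\dot a_tZ+\dot b_tU\mid U_t=z,\ V=y],\qquad 0<t<1.
\]
Conditional laws are taken to be defined at every value of the conditioning variable. The latent and reconstruction velocity fields are $u^*=v_{R\mid Y}$ and $v^*=v_{X\mid R}$. The early-stopped variables are $\tX=X_{1-\varepsilon}$ and $\tR=R_{1-\varepsilon}$, formed with independent noises. For $\varepsilon=0$ we have $\tX=X$.

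\subsection{Error decomposition}

Let $\widehat P_{X\mid Y}$ be the composition of two kernels $\widehat P_{X\mid R}$ and $\widehat P_{R\mid Y}$. The decomposition of \citet{liu2026}, which is the chain rule for the joint law of $(X,R)$ given $Y$, yields by data processing
\begin{equation}\label{eq:chain}
\Ebb_Y\Dkl(P_{X\mid Y}\|\widehat P_{X\mid Y})\le I(X;Y\mid R)+\Ebb_Y\Dkl(P_{R\mid Y}\|\widehat P_{R\mid Y})+\Ebb_R\Dkl(P_{X\mid R}\|\widehat P_{X\mid R}).
\end{equation}
The right side charges for every error in either factor, including errors that disappear when $R$ is integrated out. This is the origin of $k$ in \eqref{eq:plugin}.

We use a different decomposition. Let $f(x\mid r)$ be the density of $\tX$ given $R$, and let $g(r\mid y)$ be the density of $R$ given $Y$. For an estimate $\widehat f$, put $\mu(x,y)=\Ebb[\widehat f(x\mid R)\mid Y=y]$. Any estimate $\widehat Q$ of the composition satisfies
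\begin{equation}\label{eq:split}
\widehat Q(x,y)-\int f(x\mid r)g(r\mid y)\diff r
=\{\widehat Q(x,y)-\mu(x,y)\}+\int(\widehat f-f)(x\mid r)\,g(r\mid y)\diff r .
\end{equation}
If $\widehat f$ is bounded, the first term is, for each $x$, the error of a scalar regression in dimension $q$. The second term is an integral operator applied to $g(\cdot\mid y)$, so it is controlled by the operator norm of $\widehat f-f$. A $J\times J'$ matrix of independent noise has squared Frobenius norm of order $JJ'$, but squared operator norm of order $J+J'$. Accordingly, $d+k$ is replaced by $\max(d,k)=d$. We therefore need an estimate $\widehat f$ that is both bounded and accurate in operator norm.

\section{Semi-supervised conditional generation}\label{sec:method}

Split $\cD_l$ into $\cD_0,\cD_1,\cD_2$, the last two of size $n'=\lfloor n/3\rfloor$. From $\cD_0\cup\cD_u$ retain
\[
m=\min\big\{n-2n'+N,\ \lceil n^{1+d/(2\alpha)}\rceil\big\}
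\]
pairs $(X_i,R_i)$. Then $m\ge n/3$, $\log m\le C\log n$ and $m^{-2\alpha/(2\alpha+d)}\le C\Delta_{n,N}$. Each observed $X_i$ is converted to $\tX_i$ with fresh Gaussian noise.

\subsection{Cells and profiles}

Let $M=\lceil\log^2n\rceil$ and $\delta=1/\log n$. We write $\Ibb$ for the cube $[-M,M)^{d_0}$, in the dimension $d_0$ given by the context. If $h$ is a power of $1/2$, the regular grid divides $\Ibb$ into half-open cells of side $h$. Let $\cV(d_0,h,s)$ be the space of functions that vanish outside $\Ibb$ and are polynomials of degree at most $\underline s$ on each cell. Its dimension lies between $h^{-d_0}$ and $Lh^{-d_0}$. Choose powers of $1/2$ with
\[
h_0\asymp(\log n)^{-c_0},\qquad h_1\asymp n^{-1/(2\beta+q)},\qquad h_2\asymp m^{-1/(2\alpha+d)},
\]
where $c_0$ is a large constant specified in Lemma~\ref{lem:local}. Put
\[
\cV_x=\cV(d,h_2,\alpha),\qquad \cV_r=\cV(k,h_2,\alpha),\qquad \cV_y=\cV(q,h_1,\beta),
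\]
and denote their dimensions by $J_x,J_r,J_y$.

The KL loss measures errors relative to the size of the density, which may be very small. We describe this size on the cells of side $h_0$, which we call \emph{coarse cells}. A \emph{profile} is a positive function on $\Ibb$ that is constant on coarse cells and whose logarithm takes values in $\delta\mathbb Z\cap[-n,n]$. There are at most $L$ coarse cells, and hence at most $e^L$ profiles. We construct one candidate for each pair of profiles $\theta(x,r)$ and $G(x,y)$, and then aggregate.

\subsection{Reconstruction kernel estimation}

Let $\Phi(x)\in\Rbb^{J_x}$ list an orthonormal basis of $\cV_x$ in $L^2(\diff x)$. Let $\Pi$ be the orthogonal projection of $\Rbb^m$ onto $\{(\psi(R_1),\dots,\psi(R_m))^\top:\psi\in\cV_r\}$. Let $\bS$ be the $J_x\times m$ matrix with columns
\begin{equation}\label{eq:S}
\mathbf s_i=\frac{\Phi(\tX_i)}{\sqrt{\theta(\tX_i,R_i)}}\,
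\one\big\{(\tX_i,R_i)\in\Ibb,\ \theta(\tX_i,R_i)\ge\Pi_{ii}\big\}.
\end{equation}
The indicator discards an observation whose leverage exceeds the local size of the density. Because of it, no lower bound on $f$ or on the density of $R$ is needed. For a kernel $H(x,r)$, let $\bC(H)$ be the matrix with columns $\int\Phi(x)H(x,R_i)\diff x$. Define
\begin{equation}\label{eq:program}
\widehat F\in\arg\min\Big\{\|\bS\Pi-\bC(H)\|_\op:\ H\in\cV_x\otimes\cV_r,\ 0\le H\le4\sqrt\theta\ \text{on }\Ibb\Big\},
\qquad \widehat f=\sqrt\theta\,\widehat F,
\end{equation}
with $\widehat f=0$ outside $\Ibb$. This is a convex program over a compact set. Here and below, ties are resolved by taking the minimizer of least $L^2$ norm.

\subsection{Regression on the labels and aggregation}

For each $x\in\Ibb$, compute on $\cD_1$
\begin{equation}\label{eq:ls}
\widehat\mu(x,\cdot)\in\arg\min_{\psi\in\cV_y}\sum_{i\in\cD_1}\{\widehat f(x\mid R_i)-\psi(Y_i)\}^2,
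\qquad
\widehat Q=\min\{\max(\widehat\mu,G),\,e^{3\delta}G\}.
\end{equation}

It remains to turn the candidates $\widehat Q$ into one conditional density. Let $\nu(x)\propto e^{-\|x\|_1}$ be the product Laplace density. For a bounded function $\pi\ge0$ on $\Ibb$, put
\[
\pi^+(x,y)=\pi(x,y)\one_\Ibb(x,y)+\frac{\nu(x)}n,\qquad
\pi^\circ(x\mid y)=\frac{\pi^+(x,y)}{\int\pi^+(x',y)\diff x'}.
\]
The progressive mixture of candidates $\pi_1,\dots,\pi_J$, based on observations $(U_l,V_l)$ with $l\le n'$, is
\begin{equation}\label{eq:agg}
\widehat p=\frac1{n'+1}\sum_{i=0}^{n'}\widehat p_i,\qquad
\widehat p_i(x\mid y)=\frac{\sum_j\pi_j^\circ(x\mid y)\prod_{l\le i}\pi_j^\circ(U_l\mid V_l)}{\sum_j\prod_{l\le i}\pi_j^\circ(U_l\mid V_l)}.
\end{equation}
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Conditional generation by operator-norm reconstruction}\label{alg}
\begin{algorithmic}[1]
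\Require Samples $\cD_l$ and $\cD_u$, stopping parameter $\varepsilon\in[0,1/2]$, condition $y$.
\For{each pair of profiles $(\theta,G)$}
\State Compute $\widehat f$ from the $m$ pooled pairs by \eqref{eq:program}.
\State Compute the candidate $\widehat Q$ from $\cD_1$ by \eqref{eq:ls}.
\EndFor
\State Combine the candidates by \eqref{eq:agg}, using the pairs $(\tX_i,Y_i)$ of $\cD_2$.
\State \textbf{Return} a draw from the law $\widehat P^{\,\mathrm{semi}}_{X\mid Y=y}$ with density $\widehat p(\cdot\mid y)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:theory}

We first convert smoothness of the velocity fields into regularity of the conditional densities and bound the reconstruction error. We then give upper and lower bounds for the generative risk.

\subsection{Error analysis in reconstruction}

\subsubsection{From velocity fields to densities}

\begin{assumption}\label{ass:sched}
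The schedules belong to $C^1[0,1]$, with $a_0=b_1=1$, $a_1=b_0=0$, and $\dot a_t<0<\dot b_t$ on $(0,1)$.
\end{assumption}

We call the schedule \emph{nondegenerate} if also $\dot a_1<0<\dot b_0$. The linear schedule $(1-t,t)$ and the trigonometric schedule $(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$ are nondegenerate. Put $w(t)=\{a_t^2\,\partial_t\log(b_t/a_t)\}^{-1}$, and fix a constant $B_0$.

\begin{definition}
Let $s>0$ and $T\in(0,1]$. A velocity field $v$ is \emph{$(s,T)$-smooth} if $\|v(t,\cdot\,;\cdot)\|_{s,\rho}\le B_0\rho^{B_0}$ for all $\rho\ge1$ and all $t\in(0,1)$ with $t\le T$.
\end{definition}

\begin{assumption}\label{ass:smooth}
The field $u^*$ is $(\beta,1)$-smooth, and the field $v^*$ is $(\alpha,1-\varepsilon)$-smooth.
\end{assumption}

\begin{assumption}\label{ass:tail}
Every coordinate $\xi$ of $(X,R,Y)$ satisfies $\Ebb\exp(|\xi|/B_0)\le B_0$.
\end{assumption}

For a suitable $B_0$, these assumptions follow from the three assumptions of \citet{liu2026}. We use neither their smoothness in $t$ nor their exponential integrability condition. The law of $Y$ is arbitrary apart from its tails.

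\begin{definition}
A positive conditional density $p(z\mid y)$ is \emph{$s$-regular} if, for all $\rho\ge1$ and $\zeta\in(0,1/2]$, there is a function $\lambda(z,y)$ with
\[
\|\lambda\|_{s,\rho}\le C\rho^c\log(1/\zeta),\qquad
\sup_{\|(z,y)\|_\infty\le\rho}|\log p(z\mid y)-\lambda(z,y)|\le C\rho^c\zeta .
\]
\end{definition}

\begin{lemma}\label{lem:reg}
Let Assumption~\ref{ass:sched} hold, and let $v_{U\mid V}$ be $(s,T)$-smooth. Then $U_T$ has an $s$-regular conditional density given $V$ in each of the following cases.
\begin{enumerate}
\item[(a)] $T<1$ and $w$ is bounded on $(0,T]$. The constants may depend on $T$.
\item[(b)] The schedule is nondegenerate and $T\in[1/2,1]$. The constants do not depend on $T$.
\end{enumerate}
\end{lemma}

Regularity is usually transferred in the opposite direction, from the density to the velocity field; see for example \citet{steph2026}. Part (b) is what removes the factor $C_\varepsilon$.

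\begin{remark}\label{rem:det}
Suppose that the schedule is nondegenerate and that $v^*$ is $(\alpha,1)$-smooth. By Lemma~\ref{lem:reg}(b), every law $P_{X\mid R=r}$ has a positive density. If $R=R(X)$, these laws live on disjoint level sets, so $R$ is almost surely constant. For a nonconstant deterministic encoder, the smoothness of $v^*$ must therefore be read on $(0,1-\varepsilon]$, with a bound $B_0$ that depends on $\varepsilon$. This applies both here and in \eqref{eq:old}. When $R$ is not a function of $X$, one bound can serve for all $\varepsilon$, as the examples in the proof of Theorem~\ref{thm:lower} show.
\end{remark}

\subsubsection{Error bound for the estimated kernel}

For a kernel $H(x,r)$ that vanishes outside $\Ibb$, define
\[
\|H\|_\op^2=\sup_{\int\phi^2\diff x\le1}\ \Ebb_R\Big(\int H(x,R)\phi(x)\diff x\Big)^2 .
\]

\begin{theorem}\label{thm:op}
Suppose that $f$ is $\alpha$-regular and that the profile $\theta$ satisfies $\theta\le f\le2\theta$ on $\Ibb$. Let $F=\one_\Ibb f/\sqrt\theta$. For every law of $R$, the estimator \eqref{eq:program} satisfies $0\le\widehat f\le4f$ and
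\[
\Ebb\|\widehat F-F\|_\op^2\le L\,m^{-\frac{2\alpha}{2\alpha+d}}.
\]
\end{theorem}

This is the rate for an unconditional density on $\Rbb^d$. In operator norm, conditioning on $R$ does not change the exponent.

\subsection{Error bounds for conditional generation}

\subsubsection{Semi-supervised setting}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in[0,1/2]$ and $N\ge0$. Suppose that Assumptions~\ref{ass:sched}--\ref{ass:tail} hold and that the schedule is nondegenerate. For $n\ge n_0$, the output of Algorithm~\ref{alg} satisfies
\[
\cR_\varepsilon(\widehat P^{\,\mathrm{semi}})\le\Big(1+\frac1{\log n}\Big)I(\tX;Y\mid R)
+C(\log n)^c\Big\{n^{-\frac{2\beta}{2\beta+q}}+(n+N)^{-\frac{2\alpha}{2\alpha+d}}\Big\}.
\]
The constants $C,c,n_0$ depend only on $d,k,q,\alpha,\beta,B_0$ and the schedule.
\end{theorem}

The first estimation term is the cost of one scalar regression on $Y$. The second is the cost of unconditional density estimation from the pooled sample. The latent dimension enters only the constants and the logarithmic factor. For example, let $\beta=q=1$ and $k=32$, the latent dimension in the image experiment of \citet{liu2026}. The labeled-sample term is then $n^{-1/18}$ in \eqref{eq:old} and $n^{-2/3}$ in Theorem~\ref{thm:main}.

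Data processing gives $I(\tX;Y\mid R)\le I(X;Y\mid R)$. Hence no truncation bias remains for a sufficient representation.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main}, suppose that $X\inde Y\mid R$. Then $\cR_\varepsilon(\widehat P^{\,\mathrm{semi}})\le L\Delta_{n,N}$. In particular, the risk is at most $Ln^{-2\beta/(2\beta+q)}$ as soon as $n+N\ge n^{\beta(2\alpha+d)/\{\alpha(2\beta+q)\}}$.
\end{corollary}

\subsubsection{Fully supervised setting}

For $N=0$ and $\alpha=\beta$, the effective dimension in Theorem~\ref{thm:main} is $\max(q,d)$, compared with $\max(q,d)+k+1$ in \citet{liu2026}. If constants may depend on $\varepsilon$, as they do in \eqref{eq:old}, then $d$ can be removed as well.

\begin{theorem}\label{thm:fixed}
Fix $\varepsilon\in(0,1)$. Suppose that Assumptions~\ref{ass:sched} and~\ref{ass:tail} hold, that $w$ is bounded on $(0,1-\varepsilon]$, and that $u^*$ is $(\beta,1-\varepsilon)$-smooth. There is an estimator, based only on the $n$ pairs $(X_i,Y_i)$, such that for $n\ge n_0(\varepsilon)$,
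\[
\cR_\varepsilon(\widehat P^{\,\mathrm{full}})\le I(\tX;Y\mid\tR)+C'_\varepsilon(\log n)^c\,n^{-\frac{2\beta}{2\beta+q}}.
\]
If the schedule is nondegenerate and $u^*$ is $(\beta,1)$-smooth, the same estimator also satisfies this bound with $I(\tX;Y\mid R)$ as the first term.
\end{theorem}

The constant $C_\varepsilon$ in \eqref{eq:old} is of the order of $\sup_{t\le1-\varepsilon}\{1+\eta(t)w(t)\}^2/\{4\eta(t)\}$, where $\eta$ is the diffusion level. This is at least $\sup_{t\le1-\varepsilon}w(t)$. Theorem~\ref{thm:fixed} therefore applies whenever \eqref{eq:old} gives a finite bound, and it needs no condition on $v^*$. Its proof uses the classical polynomial approximation of Gaussian mixtures \citep{ghosal2001}; see \citet{luo2026} for the unconditional KL rate at a positive noise level.

\subsubsection{Deterministic encoders without early stopping}

By Remark~\ref{rem:det}, Assumption~\ref{ass:smooth} excludes a nonconstant encoder $R=R(X)$ when $\varepsilon=0$. In this case smoothness can be imposed on the marginal law of $X$ instead. Let $v_X$ be the unconditional velocity field of $X$.

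\begin{proposition}\label{prop:det}
Let $R=R(X)$ for a known measurable map. Suppose that Assumptions~\ref{ass:sched} and~\ref{ass:tail} hold with a nondegenerate schedule, that $u^*$ is $(\beta,1)$-smooth, and that $v_X$ is $(\alpha,1)$-smooth. Then some estimator satisfies
\[
\cR_0(\widehat P)\le I(X;Y\mid R)+L\Big\{n^{-\frac{2\beta}{2\beta+q+k}}+(n+N)^{-\frac{2\alpha}{2\alpha+d}}\Big\}.
\]
\end{proposition}

\subsection{Minimax lower bounds}

Take the linear schedule, and let $B_0$ be sufficiently large. Let $\mathcal P$ be the class of laws with $X\inde Y\mid R$ that satisfy Assumption~\ref{ass:tail} and for which $u^*$ is $(\beta,1)$-smooth and $v^*$ is $(\alpha,1)$-smooth. Let $\mathcal P_{\mathrm{det}}$ be the class of laws with $X\inde Y\mid R$ that satisfy the conditions of Proposition~\ref{prop:det} with $R(x)=(x_1,\dots,x_k)$.

\begin{theorem}\label{thm:lower}
The following bounds hold for every $N\ge0$, with infima over all estimators based on $\cD_l$ and $\cD_u$.
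\begin{enumerate}
\item[(a)] If $0\le\varepsilon\le c(n+N)^{-1/(2\alpha+d)}$, then
$\inf_{\widehat P}\sup_{\mathcal P}\cR_\varepsilon(\widehat P)\ge c\,\Delta_{n,N}$.
\item[(b)] For every $\varepsilon\in[0,1/2]$, the minimax value of $\cR_\varepsilon$ over each of $\mathcal P$ and $\mathcal P_{\mathrm{det}}$ is at least $c\,n^{-2\beta/(2\beta+q)}$.
\item[(c)] $\inf_{\widehat P}\sup_{\mathcal P_{\mathrm{det}}}\cR_0(\widehat P)\ge c\,\{n^{-2\beta/(2\beta+q+k)}+(n+N)^{-2\alpha/(2\alpha+d)}\}$.
\end{enumerate}
They remain true if the H\"older bounds are imposed jointly in time, state and condition.
\end{theorem}

Thus the exponents in Theorem~\ref{thm:main}, Theorem~\ref{thm:fixed} and Proposition~\ref{prop:det} cannot be improved. Our upper bounds do not conflict with the lower bound of \citet{liu2026}, which has effective dimension $d+q+1$. That bound concerns the whole path law of a diffusion with an arbitrary H\"older drift, whereas $\cR_\varepsilon$ measures the law of the generated sample.

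\section{Conclusion}\label{sec:con}

For a sufficient representation with smooth latent and reconstruction velocity fields, the minimax KL risk of conditional generation is $n^{-2\beta/(2\beta+q)}+(n+N)^{-2\alpha/(2\alpha+d)}$, up to logarithmic factors. The latent dimension is absent because the two factors need not be estimated accurately in their own KL losses. It returns when $R$ can be read exactly from the target. At a fixed positive noise level, unlabeled data do not affect the exponent.

Some questions remain. We have not determined the sharp dependence on $\varepsilon$ between a constant and the scale $(n+N)^{-1/(2\alpha+d)}$. We do not know whether the factor $1+1/\log n$ in Theorem~\ref{thm:main} can be replaced by one. The logarithmic factors grow with the dimensions and have not been optimized. Finally, Algorithm~\ref{alg} combines quasi-polynomially many convex fits, and it would be useful to reach the same rate with a single trained network.

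\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reg}}

Write $v=v_{U\mid V}$, and let $t\in(0,1)$ with $t\le T$. The density $p_t(z\mid y)=\Ebb[\varphi_{a_t}(z-b_tU)\mid V=y]$ is positive, smooth in $z$ and continuously differentiable in $t$. Put $\ell_t=\log p_t$ and $e_t=v-(\dot b_t/b_t)z$. Differentiation under the expectation gives the transport equation and Tweedie's formula,
\begin{equation}\label{eq:transport}
\partial_t\ell_t=-\nabla\cdot v-v\cdot\nabla\ell_t,\qquad \nabla\ell_t=w(t)e_t,
\end{equation}
where gradients are taken in $z$. Let $\kappa(t)=1/a_t+w(t)(1+\dot b_t/b_t)$. The second identity gives $\|\nabla\ell_t\|_{s,\rho}\le C\rho^c\kappa(t)$.

\emph{Step 1: a bound without loss of derivatives.}
We remove the divergence in \eqref{eq:transport} by averaging at the noise scale. Let $\psi$ be a smooth probability density supported in the unit ball, and put $\bar\ell_t(z,y)=\int\psi(\xi)\ell_t(z+a_t\xi,y)\diff\xi$. Integration by parts gives
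\begin{equation}\label{eq:dbar}
\partial_t\bar\ell_t=\int\big\{a_t^{-1}\nabla\psi(\xi)\cdot v+\psi(\xi)(\dot a_t\xi-v)\cdot\nabla\ell_t\big\}\diff\xi,
\end{equation}
with $v$ and $\nabla\ell_t$ evaluated at $(z+a_t\xi,y)$. Also,
\begin{equation}\label{eq:bar}
\bar\ell_t-\ell_t=a_t\int\!\!\int_0^1\psi(\xi)\,\xi\cdot\nabla\ell_t(z+\tau a_t\xi,y)\diff\tau\diff\xi .
\end{equation}
H\"older norms are submultiplicative up to a constant. Hence the right sides of \eqref{eq:dbar} and \eqref{eq:bar} have $\|\cdot\|_{s,\rho}$-norms at most $C\rho^c\kappa(t)$ and $C\rho^ca_t\kappa(t)$. For every $y$, we have $p_t(\cdot\mid y)\to\varphi$ locally uniformly as $t\downarrow0$. Thus $\bar\ell_t$ tends to a fixed quadratic polynomial in $z$. Integrating \eqref{eq:dbar} from $0$ gives
\begin{equation}\label{eq:holder}
\|\ell_t\|_{s,\rho}\le C\rho^c\Big\{1+a_t\kappa(t)+\int_0^t\kappa(\tau)\diff\tau\Big\}.
\end{equation}
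Since $w(t)\dot b_t/b_t\le a_t^{-2}$, the function $\kappa$ is bounded on $(0,T]$ in case (a). That case follows with $\lambda=\ell_T$.

\emph{Step 2: behavior near $t=1$.}
In case (b), the function $a_t\dot b_t-\dot a_tb_t$ is continuous and positive on $[0,1]$, and $a_t\asymp1-t$. From $w=b/\{a(a\dot b-\dot ab)\}$ we get $\kappa(t)\le C/(1-t)$ on $(0,1)$, and $w(t)\ge c/(1-t)$ for $t\ge1/2$. From now on let $t\ge1/2$. By \eqref{eq:holder},
\begin{equation}\label{eq:log}
\|\ell_t\|_{s,\rho}\le C\rho^c\log\frac1{1-t}.
\end{equation}
Let $\gamma=\min(s,1)$ and $\|(z,y)\|_\infty\le\rho$. Integrate $\nabla\ell_t=we_t$ along the segment of length $\tau=\sqrt{1-t}$ that starts at $z$ in the direction of $e_t(z,y)$. Since $\|e_t\|_{s,\rho+1}\le C\rho^c$, it follows from \eqref{eq:log} that
\[
w(t)\,\tau\,\big\{\|e_t(z,y)\|_2-C\rho^c\tau^\gamma\big\}\le C\rho^c\log\frac1{1-t}.
\]
Therefore $\|e_t(z,y)\|_2\le C\rho^c(1-t)^{\gamma/4}$. Replacing $v$ by $e_t$ in the first term of \eqref{eq:dbar} changes the integral by $\dim(U)\dot b_t/b_t$, which is bounded. So \eqref{eq:dbar} and \eqref{eq:bar} give
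\[
|\partial_t\bar\ell_t|\le C\rho^c(1-t)^{\gamma/4-1},\qquad |\bar\ell_t-\ell_t|\le C\rho^c(1-t)^{\gamma/4}.
\]
Hence $|\ell_{t'}-\ell_t|\le C\rho^c(1-t)^{\gamma/4}$ whenever $t\le t'\le T$ and $t'<1$. If $T=1$, then $\ell_{t'}$ converges locally uniformly to a function $\ell_1$. Since $U_{t'}\to U$ almost surely, $e^{\ell_1}$ is the conditional density of $U$. In either case, take $\lambda=\ell_t$ with $1-t=\max(1-T,\zeta^{4/\gamma})$. The last estimate and \eqref{eq:log} give the two required bounds. \qed

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:local}
Let $p(z\mid y)$ be $s$-regular, with $(z,y)\in\Rbb^{d_0}$. If $c_0$ is sufficiently large, then:
\begin{enumerate}
\item[(i)] $|\log p(z\mid y)|\le C(1+\|z\|_2+\|y\|_2)^c$ everywhere;
\item[(ii)] $\log p$ oscillates by at most $\delta$ on each coarse cell, and $p\le L$ on $\Ibb$;
\item[(iii)] if $h\le h_0$ is a power of $1/2$ with $h^s\ge1/n$, there is $\bar p\in\cV(d_0,h,s)$ with $|\bar p/p-1|\le Lh^s$ on $\Ibb$.
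\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by taking $\zeta=1/2$. Now take $\rho=M$ and $\zeta=1/n$. For a constant $c_1$ that does not depend on $c_0$, we obtain $\lambda$ with $\|\lambda\|_{s,M}\le C(\log n)^{c_1}$ and $|\log p-\lambda|\le C(\log n)^{c_1}/n$ on $\Ibb$. On a coarse cell, both $\lambda$ and $\log p$ oscillate by at most $C(\log n)^{c_1}(h_0^{\min(s,1)}+1/n)$. This is at most $\delta$ if $c_0\min(s,1)>c_1+1$. Since $p(\cdot\mid y)$ integrates to one, $p\le e^\delta h_0^{-d_0}\le L$ on $\Ibb$. For (iii), let $\lambda_0$ be the value of $\lambda$ at the center of a cell of side $h$. On that cell, $e^{\lambda-\lambda_0}$ lies in $[1/2,2]$ and has H\"older norm at most $L$. Its Taylor polynomial of degree $\underline s$, multiplied by $e^{\lambda_0}$, has the required accuracy.
\end{proof}

For $u\ge0$ and $u'>0$, let $\kl(u,u')=u\log(u/u')-u+u'\ge0$. We use the elementary bounds
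\begin{equation}\label{eq:kl}
\kl(u,u'+\tau)\le\kl(u,u')+\tau\quad(\tau\ge0),\qquad
\kl(1,1+\tau)\le\tau^2\quad(|\tau|\le1/2).
\end{equation}
If $p$ is the conditional density of $U$ given $V$, and $\pi$ is a positive function, put
\[
\cK(p,\pi)=\iint\kl\{p(z\mid y),\pi(z,y)\}\diff z\,P_V(\mathrm dy).
\]
When $\pi$ is a conditional density, this is the averaged KL divergence. Part (a) of the next lemma is the standard bound for progressive mixtures \citep{yang1999,catoni2004}.

\begin{lemma}\label{lem:agg}
(a) For fixed candidates $\pi_1,\dots,\pi_J$, the mixture \eqref{eq:agg} satisfies
\[
\Ebb\,\cK(p,\widehat p)\le\min_j\cK(p,\pi_j^+)+\frac{\log J}{n'+1}.
\]
(b) Let $\cW$ be a finite-dimensional space of bounded functions on $\Ibb$ that contains the constants. There is an estimator based on $n$ observations such that $\Ebb\,\cK(p,\widehat p)\le\cK(p,\pi_0^+)+L\dim(\cW)/n$ for every function $0\le\pi_0\le n/2$ within uniform distance $n^{-2}$ of $\cW$.
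\end{lemma}

\begin{proof}
(a) Add an independent observation with index $n'+1$. The product of the terms $\widehat p_i(U_{i+1}\mid V_{i+1})$ telescopes. By convexity, for every $j$,
\[
(n'+1)\Ebb\,\cK(p,\widehat p)\le\Ebb\log\frac{\prod_{l\le n'+1}p(U_l\mid V_l)}{J^{-1}\sum_{j'}\prod_{l\le n'+1}\pi_{j'}^\circ(U_l\mid V_l)}
\le\log J+(n'+1)\cK(p,\pi_j^\circ).
\]
Applying $\log u\le u-1$ to the normalizing constant shows that $\cK(p,\pi_j^\circ)\le\cK(p,\pi_j^+)$.

(b) In the uniform norm, the ball of radius $n$ in $\cW$ has an $n^{-2}$-net with at most $(3n^3)^{\dim\cW}$ elements. Apply (a) to their positive parts, with $n$ in place of $n'$. Let $\pi_1\in\cW$ be within $n^{-2}$ of $\pi_0$. The net element $\pi$ nearest to $\pi_1+2n^{-2}$ satisfies $\pi_0\le\pi\le\pi_0+4n^{-2}$. By \eqref{eq:kl}, $\cK(p,\pi^+)\le\cK(p,\pi_0^+)+Ln^{-2}$.
\end{proof}

We record a tail bound. Let $\cE$ be the event that some of the vectors $X,\tX,R,\tR,Y$, specified in advance, all lie in $\Ibb$. Assumption~\ref{ass:tail} gives $\Pr(\cE^c)\le Ce^{-cM}\le n^{-3}$. Let $U,V$ be among these vectors, and suppose that $\log p(z\mid y)$ is bounded above as in Lemma~\ref{lem:local}(i). The Cauchy--Schwarz inequality gives
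\begin{equation}\label{eq:tail}
\Ebb\Big[\one_{\cE^c}\log_+\frac{n\,p(U\mid V)}{\nu(U)}\Big]\le Cn^{-3/2}\log n\le\frac1n .
\end{equation}

\begin{lemma}\label{lem:bias}
Let Assumption~\ref{ass:tail} hold, let $S$ be $R$ or $\tR$, and suppose that $I(\tX;Y\mid S)<\infty$. Let $f_S$ be the density of $\tX$ given $S$, with $\log f_S$ bounded above as in Lemma~\ref{lem:local}(i). Let $g_S>0$ be the density of $S$ given $Y$, and suppose that $|\bar g/g_S-1|\le\tau\le1/2$ on $\Ibb$. Then the density $p$ of $\tX$ given $Y$ and the function $\pi(x,y)=\int_\Ibb f_S(x\mid r)\bar g(r,y)\diff r$ satisfy
\[
\cK(p,\pi^+)\le I(\tX;Y\mid S)+\tau^2+3/n .
\]
\end{lemma}

\begin{proof}
Since the mutual information is finite, $(\tX,S)$ has a conditional density $p(x,r\mid y)$ given $Y$. Put
\[
\Gamma(x,r,y)=f_S(x\mid r)\bar g(r,y)\one_\Ibb(x,r,y)+\nu(x)g_S(r\mid y)/n,
\]
so that $\int\Gamma\diff r=\pi^+$. Let $\cE=\{(\tX,S,Y)\in\Ibb\}$ and $\cE'=\{(S,Y)\in\Ibb\}$. By the log-sum inequality,
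\[
\cK(p,\pi^+)\le I(\tX;Y\mid S)+\Ebb\log\frac{f_Sg_S}\Gamma-1+\iiint\Gamma\diff x\diff r\,P_Y(\mathrm dy).
\]
The last integral is at most $\Ebb[\one_{\cE'}\bar g/g_S]+1/n$. We have $\Gamma\ge f_S\bar g$ on $\cE$ and $\Gamma=\nu g_S/n$ on $\cE^c$. Also, $|\log(g_S/\bar g)|\le1$ on $\cE'$. Hence, by \eqref{eq:tail},
\[
\Ebb\log\frac{f_Sg_S}\Gamma\le\Ebb\Big[\one_{\cE'}\log\frac{g_S}{\bar g}\Big]+\Pr(\cE^c)+\frac1n .
\]
Together these bounds give $\cK(p,\pi^+)\le I(\tX;Y\mid S)+\Ebb[\one_{\cE'}\kl(1,\bar g/g_S)]+3/n$. Now use \eqref{eq:kl}.
\end{proof}

We also use two published results.

\medskip\noindent
\emph{Matrix Bernstein inequality} \citep[Theorem~1.6]{tropp2012}. Let $W_i$ be independent centered $d_1\times d_2$ matrices with $\|W_i\|_\op\le K$. Let $\sigma^2$ bound the operator norms of both $\sum_i\Ebb W_iW_i^\top$ and $\sum_i\Ebb W_i^\top W_i$. Then
$\Pr(\|\sum_iW_i\|_\op\ge u)\le(d_1+d_2)\exp\{-u^2/(2\sigma^2+2Ku/3)\}$.
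Integration gives
\begin{equation}\label{eq:bern}
\Ebb\Big\|\sum_iW_i\Big\|_\op^2\le C(\sigma^2+K^2)\log^2(d_1+d_2).
\end{equation}

\noindent
\emph{Truncated least squares} \citep[Theorem~11.3]{gyorfi2002}. Consider $n'$ independent and identically distributed observations with an arbitrary design law $P_Y$. Suppose that the regression function satisfies $|\chi|\le K$ and that the conditional variance is at most $\sigma^2$. Let $\widehat\chi$ be a least-squares fit over a linear space $\cV$, truncated to $[-K,K]$. Then
\begin{equation}\label{eq:gyorfi}
\Ebb\|\widehat\chi-\chi\|_{L^2(P_Y)}^2\le C\max(\sigma^2,K^2)\frac{(1+\log n')\dim\cV}{n'}+8\inf_{\psi\in\cV}\|\psi-\chi\|_{L^2(P_Y)}^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:op}}

The constraint in \eqref{eq:program} gives $0\le\widehat f\le4\theta\le4f$. On $\Ibb$ we have $F^2\le4\theta\le L$. Let $\bar f$ be the approximation of $f$ from Lemma~\ref{lem:local}(iii) with $h=h_2$, and put $\bar F=\bar f/\sqrt\theta$. The profile is constant on cells of side $h_2$, so $\bar F\in\cV_x\otimes\cV_r$. Moreover, $|\bar F-F|\le Lh_2^\alpha F$. Thus $\bar F$ is feasible in \eqref{eq:program}, and
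\begin{equation}\label{eq:approxF}
\|\bar F-F\|_\op^2\le\sup_r\int(\bar F-F)^2(x,r)\diff x\le Lh_2^{2\alpha}.
\end{equation}

\emph{Step 1: the error at the design points.}
Condition on $R_1,\dots,R_m$, and write $\Ebb'$ for the conditional expectation. The matrix $\Pi$ is then fixed, the columns $\mathbf s_i$ are independent, and $\sum_i\Pi_{ii}\le J_r$. Each row of $\bC(\bar F)$ consists of the values of a function in $\cV_r$, so $\bC(\bar F)\Pi=\bC(\bar F)$. By the definition of $\widehat F$,
\begin{equation}\label{eq:basic}
\|\bC(\widehat F-\bar F)\|_\op\le2\|\{\bS-\bC(\bar F)\}\Pi\|_\op
\le2\|(\bS-\Ebb'\bS)\Pi\|_\op+2\|\Ebb'\bS-\bC(\bar F)\|_{\mathrm F},
\end{equation}
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

Columns with $R_i\notin\Ibb$ vanish in both $\bS$ and $\bC(\bar F)$. For the other columns, \eqref{eq:S} gives
\[
\Ebb'\mathbf s_i=\int_\Ibb\Phi(x)F(x,R_i)\one\{\theta(x,R_i)\ge\Pi_{ii}\}\diff x .
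\]
Where the indicator vanishes, $F^2\le4\Pi_{ii}$. Bessel's inequality and \eqref{eq:approxF} therefore give
\begin{equation}\label{eq:biasS}
\|\Ebb'\bS-\bC(\bar F)\|_{\mathrm F}^2\le\sum_{i=1}^m\big\{Lh_2^{2\alpha}+8(2M)^d\,\Pi_{ii}\big\}\le L(mh_2^{2\alpha}+J_r).
\end{equation}

Let $\Pi_i$ be the $i$th column of $\Pi$, so that $\|\Pi_i\|_2^2=\Pi_{ii}$ and $\sum_i\Pi_i\Pi_i^\top=\Pi$. Then $(\bS-\Ebb'\bS)\Pi=\sum_iW_i$ with $W_i=(\mathbf s_i-\Ebb'\mathbf s_i)\Pi_i^\top$. Rescaling a cell to the unit cube shows that $\|\Phi(x)\|_2^2\le Ch_2^{-d}\le CJ_x$. The indicator in \eqref{eq:S} gives $\|\mathbf s_i\|_2^2\,\Pi_{ii}\le CJ_x$, and hence $\|W_i\|_\op^2\le CJ_x$. Since $f\le2\theta$, we also have $\Ebb'\mathbf s_i\mathbf s_i^\top\preceq2\int\Phi\Phi^\top\diff x=2I$. Consequently,
\[
\sum_i\Ebb'W_iW_i^\top\preceq2\sum_i\Pi_{ii}\,I\preceq2J_rI,\qquad
\sum_i\Ebb'W_i^\top W_i\preceq2J_x\sum_i\Pi_i\Pi_i^\top=2J_x\Pi .
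\]
Combining \eqref{eq:bern}, \eqref{eq:basic} and \eqref{eq:biasS} yields
\begin{equation}\label{eq:emp}
\frac1m\,\Ebb\|\bC(\widehat F-\bar F)\|_\op^2\le L\Big(h_2^{2\alpha}+\frac{J_x+J_r}m\Big).
\end{equation}

\emph{Step 2: passage to the law of $R$.}
Let $P_m$ be the empirical law of $R_1,\dots,R_m$, and define
\[
\Xi=\sup\{P_R\psi^2-2P_m\psi^2:\ \psi\in\cV_r,\ \|\psi\|_\infty\le1\}\ge0 .
\]
Since $e^{-u}\le1-u/2$ on $[0,1]$, every such $\psi$ satisfies $\Ebb\exp\{\frac m2(P_R\psi^2-2P_m\psi^2)\}\le1$. The unit ball of $\cV_r$ has a $1/m$-net in the uniform norm with at most $(3m)^{J_r}$ elements. Jensen's inequality, applied to the maximum over this net, gives $\Ebb\,\Xi\le\{2J_r\log(3m)+6\}/m$.

Let $\int\phi^2\diff x\le1$ and $\psi(r)=\int(\widehat F-\bar F)(x,r)\phi(x)\diff x$. Then $\psi\in\cV_r$. Both kernels are feasible, so $\|\psi\|_\infty\le L$ for a deterministic $L$. The vector $(\psi(R_i))_{i\le m}$ equals $\bC(\widehat F-\bar F)^\top\int\Phi\phi\diff x$, and $\|\int\Phi\phi\diff x\|_2\le1$. Taking the supremum over $\phi$ gives
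\[
\|\widehat F-\bar F\|_\op^2\le\frac2m\|\bC(\widehat F-\bar F)\|_\op^2+L\,\Xi .
\]
Now take expectations and use \eqref{eq:approxF} and \eqref{eq:emp}. Since $k<d$, we have $J_x+J_r\le Lh_2^{-d}$. The choice of $h_2$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $I(\tX;Y\mid R)<\infty$. By Lemma~\ref{lem:reg}(b), $f$ is $\alpha$-regular and $g$ is $\beta$-regular, with constants independent of $\varepsilon$. For $(x,y)\in\Ibb$, put
\[
Q(x,y)=\int_\Ibb f(x\mid r)g(r\mid y)\diff r .
\]
By Lemma~\ref{lem:local}, $\log Q$ oscillates by at most $2\delta$ on each coarse cell, and $|\log f|+|\log Q|\le L$ on $\Ibb$. Rounding the cellwise infima downward gives deterministic profiles with
\begin{equation}\label{eq:profiles}
\theta\le f\le e^{2\delta}\theta\le2\theta,\qquad G\le Q\le e^{3\delta}G\le2G\qquad\text{on }\Ibb .
\end{equation}
We analyze the candidate $\widehat Q$ built from these profiles. Let $\mu(x,y)=\int\widehat f(x\mid r)g(r\mid y)\diff r$, and write
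\[
\|H\|_Q^2=\iint_\Ibb\frac{H(x,y)^2}{Q(x,y)}\diff x\,P_Y(\mathrm dy).
\]

\emph{Step 1: the reconstruction error.}
Let $A\subset\Rbb^d$ and $B\subset\Rbb^k$ range over coarse cells, and let $\theta_{AB}$ be the value of $\theta$ on $A\times B$. For $x\in A$ and $y\in\Ibb$,
\[
(\mu-Q)(x,y)=\sum_B\sqrt{\theta_{AB}}\;T_B(x,y),\qquad T_B(x,y)=\int_B(\widehat F-F)(x,r)\,g(r\mid y)\diff r .
\]
Let $p_R(r)=\Ebb\,g(r\mid Y)>0$ be the density of $R$, and let $g_B(y)=\sup_{r\in B}g(r\mid y)$. Test $T_B(\cdot,y)$ against a unit vector of $L^2(\diff x)$ and apply the Cauchy--Schwarz inequality in $L^2(P_R)$. This gives
\[
\int T_B(x,y)^2\diff x\le\|\widehat F-F\|_\op^2\int_B\frac{g(r\mid y)^2}{p_R(r)}\diff r
\le\|\widehat F-F\|_\op^2\;g_B(y)\int_B\frac{g(r\mid y)}{p_R(r)}\diff r .
\]
On the other hand, Lemma~\ref{lem:local}(ii) gives $Q(x,y)\ge\theta_{AB}h_0^kg_B(y)/2$ for $x\in A$. Therefore
\[
\int_\Ibb\int_A\frac{\theta_{AB}T_B^2}{Q}\diff x\,P_Y(\mathrm dy)
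\le\frac{2\|\widehat F-F\|_\op^2}{h_0^k}\int_B\frac{\Ebb\,g(r\mid Y)}{p_R(r)}\diff r=2\|\widehat F-F\|_\op^2 .
\]
There are at most $L$ coarse cells. Applying the Cauchy--Schwarz inequality to the sum over $B$, summing over $A$, and using Theorem~\ref{thm:op}, we obtain
\begin{equation}\label{eq:step1}
\Ebb\|\mu-Q\|_Q^2\le L\,\Ebb\|\widehat F-F\|_\op^2\le L\Delta_{n,N}.
\end{equation}

\emph{Step 2: the regression error.}
Condition on $\widehat f$, which is independent of $\cD_1$, and fix $x\in\Ibb$. Consider the response $\one_\Ibb(Y)\widehat f(x\mid R)/\sqrt{G(x,Y)}$. Its regression function is $\chi=\one_\Ibb\,\mu(x,\cdot)/\sqrt{G(x,\cdot)}$. On $\Ibb$ we have $0\le\widehat f\le4f\le L$, and hence $0\le\mu\le4Q\le8G\le L$. Thus $|\chi|\le K:=8\sup\sqrt G\le L$. The conditional second moment of the response is at most $L\mu/G\le L$.

Let $\bar g$ be the approximation of $g$ from Lemma~\ref{lem:local}(iii) with $h=h_1$. The function $G(x,\cdot)^{-1/2}\int\widehat f(x\mid r)\bar g(r,\cdot)\diff r$ belongs to $\cV_y$. Since $\widehat f\ge0$, it differs from $\chi$ by at most $Lh_1^\beta\chi\le Lh_1^\beta$.

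The problem \eqref{eq:ls} separates over cells of side $h_1$, on which $G(x,\cdot)$ is constant. Hence $\widehat\mu/\sqrt G$ is a least-squares fit for the rescaled response. By \eqref{eq:gyorfi}, its truncation $\widehat\chi$ to $[-K,K]$ satisfies
\[
\Ebb\|\widehat\chi-\chi\|_{L^2(P_Y)}^2\le L(J_y/n+h_1^{2\beta})\le Ln^{-\frac{2\beta}{2\beta+q}}.
\]
The value $\widehat Q/\sqrt G$ is the projection of $\widehat\chi$ onto the interval $[\sqrt G,e^{3\delta}\sqrt G]\subset[-K,K]$. By \eqref{eq:profiles}, this interval contains $Q/\sqrt G$. Therefore
\[
\frac{|\widehat Q-Q|}{\sqrt G}\le|\widehat\chi-\chi|+\frac{|\mu-Q|}{\sqrt G}.
\]
Square, integrate over $(x,y)\in\Ibb$, and use \eqref{eq:profiles} and \eqref{eq:step1}. The result is
\begin{equation}\label{eq:step2}
\Ebb\|\widehat Q-Q\|_Q^2\le L\Delta_{n,N}.
\end{equation}

\emph{Step 3: the KL risk.}
Let $p$ be the density of $\tX$ given $Y$, and put $\xi=\log(Q^+/\widehat Q^+)$. Then $|\xi|\le3\delta$ on $\Ibb$ and $\xi=0$ elsewhere. Pointwise,
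\[
\kl(p,\widehat Q^+)=\kl(p,Q^+)+(p-Q^+)\xi+Q^+(e^{-\xi}-1+\xi).
\]
Fenchel's inequality $pu\le\kl(p,Q^+)+Q^+(e^u-1)$, applied with $u=\xi/\delta$, gives
\[
(p-Q^+)\xi\le\delta\kl(p,Q^+)+\delta Q^+(e^{\xi/\delta}-1-\xi/\delta).
\]
Since $|\xi/\delta|\le3$, the two exponential remainders add up to at most $C\delta^{-1}Q^+\xi^2$. On $\Ibb$ this is at most $C\delta^{-1}(\widehat Q-Q)^2/Q$. Thus
\[
\cK(p,\widehat Q^+)\le(1+\delta)\cK(p,Q^+)+C\delta^{-1}\|\widehat Q-Q\|_Q^2 .
\]
Lemma~\ref{lem:bias}, with $S=R$ and $\bar g=g$, gives $\cK(p,Q^+)\le I(\tX;Y\mid R)+3/n$. Finally, apply Lemma~\ref{lem:agg}(a) on $\cD_2$, conditionally on the at most $e^L$ candidates. With \eqref{eq:step2},
\[
\cR_\varepsilon(\widehat P^{\,\mathrm{semi}})\le\Ebb\,\cK(p,\widehat Q^+)+L/n\le(1+\delta)I(\tX;Y\mid R)+L\Delta_{n,N}.
\]
This is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

In this proof, constants may depend on $\varepsilon$. Write $a=a_{1-\varepsilon}>0$ and $b=b_{1-\varepsilon}$. Let $\cW$ be the tensor product of $\cV_y$ with the polynomials in $x$ of degree at most $2M^3$, restricted to $\Ibb$. Then $\dim\cW\le Lh_1^{-q}$. Let $\widehat P^{\,\mathrm{full}}$ be the estimator of Lemma~\ref{lem:agg}(b) based on the pairs $(\tX_i,Y_i)$.

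Take $S=\tR$ for the first claim and $S=R$ for the second. By Lemma~\ref{lem:reg}, $g_S$ is $\beta$-regular. Let $\bar g$ be its approximation from Lemma~\ref{lem:local}(iii) with $h=h_1$. The density $f_S(x\mid r)=\Ebb[\varphi_a(x-bX)\mid S=r]$ is bounded by a constant. So $\pi_0=\int_\Ibb f_S\,\bar g\diff r$ is nonnegative and bounded by a constant, and Lemma~\ref{lem:bias} gives
\[
\cK(p,\pi_0^+)\le I(\tX;Y\mid S)+Lh_1^{2\beta}+3/n .
\]

It remains to show that $\pi_0$ is within $n^{-2}$ of $\cW$. If $\|x'\|_\infty>2M$, put $T(x,x')=0$. Otherwise put
\[
T(x,x')=(2\pi a^2)^{-d/2}\sum_{j<M^3}\frac{(-u)^j}{j!},\qquad u=\frac{\|x-x'\|_2^2}{2a^2}.
\]
Let $x\in\Ibb$. In the first case, $|T(x,x')-\varphi_a(x-x')|\le Ce^{-M^2/(2a^2)}$. In the second, $u\le CM^2$ and the error is at most $C(eu/M^3)^{M^3}$. Both bounds are below $n^{-3}$ for large $n$. Replacing $\varphi_a(x-bX)$ by $T(x,bX)$ in the definition of $\pi_0$ therefore gives an element of $\cW$ within $2n^{-3}$ of $\pi_0$. By Lemma~\ref{lem:agg}(b), the risk is at most $I(\tX;Y\mid S)+L(h_1^{2\beta}+h_1^{-q}/n)$. \qed

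\subsection{Proof of Proposition~\ref{prop:det}}

Let $p$ be either the density of $R$ given $Y$, with $(s,d_0)=(\beta,k+q)$, or the density of $X$, with $(s,d_0)=(\alpha,d)$. By Lemma~\ref{lem:reg}(b), $p$ is $s$-regular. Take $\bar p$ from Lemma~\ref{lem:local}(iii) with $h\asymp n^{-1/(2s+d_0)}$. On $\Ibb$, \eqref{eq:kl} gives $\kl(p,\bar p^+)\le Lh^{2s}p+\nu/n$. Outside $\Ibb$, we have $\kl(p,\bar p^+)\le p\log_+(np/\nu)+\nu/n$. By \eqref{eq:tail} and Lemma~\ref{lem:agg}(b) with $\cW=\cV(d_0,h,s)$, the density $p$ can be estimated from $n$ observations with KL risk at most $Ln^{-2s/(2s+d_0)}$.

Obtain $\widehat P_{R\mid Y}$ in this way from $\cD_l$. Obtain $\widehat P_X$ from the $m$ pooled observations, with $m$ in place of $n$. Let $\widehat P_{X\mid R}$ be the conditional law of $X$ given $R(X)$ under $\widehat P_X$. Since $R$ is a function of $X$, the chain rule gives
\[
\Ebb_R\Dkl(P_{X\mid R}\,\|\,\widehat P_{X\mid R})\le\Dkl(P_X\,\|\,\widehat P_X).
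\]
The claim follows from \eqref{eq:chain} and the definition of $m$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a nonzero function $\psi\in C_c^\infty(0,1)$ with integral zero. Given $d_0$, $s$ and $n_*$, let $1/h=\lceil n_*^{1/(2s+d_0)}\rceil$. For signs $\omega_j$ indexed by $j\in\{0,\dots,1/h-1\}^{d_0}$, put
\[
\Psi_\omega(z)=c_1h^s\sum_j\omega_j\prod_{l=1}^{d_0}\psi(z_l/h-j_l),
\]
where $c_1>0$ is small. The integral of $\Psi_\omega$ over any one coordinate vanishes. Let $Y$ be uniform on $[0,1]^q$, and let $Z'\in\Rbb^k$ and $Z''\in\Rbb^{d-k}$ be independent standard Gaussian noises. We use three families.
\begin{enumerate}
\item[(I)] $(d_0,s,n_*)=(q,\beta,n)$. Take $g(r\mid y)=\varphi(r)\{1+\Psi_\omega(y)\sin r_1\}$ and $X=(\lambda R+\sqrt{1-\lambda^2}Z',Z'')$. Here $\lambda=2^{-1/2}$ for $\mathcal P$, and $\lambda=1$ for $\mathcal P_{\mathrm{det}}$.
\item[(II)] $(d_0,s,n_*)=(d,\alpha,n+N)$. Let $X$ have density $\varphi+\Psi_\omega$ and be independent of $Y$. For $\mathcal P$, let $R$ be standard Gaussian and independent of $(X,Y)$. For $\mathcal P_{\mathrm{det}}$, let $R$ be the first $k$ coordinates of $X$. These are standard Gaussian because $k<d$.
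\item[(III)] $(d_0,s,n_*)=(k+q,\beta,n)$. For $\mathcal P_{\mathrm{det}}$, take $g(r\mid y)=\varphi(r)+\Psi_\omega(r,y)$ and $X=(R,Z'')$.
\end{enumerate}

\emph{Step 1: membership in the classes.}
Sufficiency and Assumption~\ref{ass:tail} are immediate. In (I) and (III), the law of $(X,R)$ is Gaussian and does not depend on $\omega$. Every velocity field that must be checked comes from one of two kinds of laws.

The first kind is a Gaussian law with a fixed nonsingular covariance and a mean that is linear in the condition. Its velocity field is linear, with coefficients that are smooth on $[0,1]$.

The second kind has density $\varphi(z)\{1+D(z,y)\}$, where $|D|\le1/2$ and the derivatives of $D$ of order $j\le\lceil s\rceil$ are bounded by $Ch^{s-j}$. Put $\sigma_t^2=a_t^2+b_t^2\ge1/2$. When $D=0$, the vector $\xi=(a_tU-b_tZ)/\sigma_t$ is standard Gaussian and independent of $U_t$. For the linear schedule,
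\[
U=\frac{b_t}{\sigma_t^2}U_t+\frac{a_t}{\sigma_t}\xi,\qquad U-Z=\frac{b_t-a_t}{\sigma_t^2}U_t+\frac\xi{\sigma_t}.
\]
Bayes' formula therefore gives, with $\xi$ standard Gaussian,
\[
v(t,z;y)=\frac{b_t-a_t}{\sigma_t^2}z+\frac1{\sigma_t}\,
\frac{\Ebb[\xi\,D(b_tz/\sigma_t^2+a_t\xi/\sigma_t,\,y)]}{1+\Ebb[D(b_tz/\sigma_t^2+a_t\xi/\sigma_t,\,y)]}.
\]
Let $t\in[0,1]$ and $\|(z,y)\|_\infty\le\rho$. The derivatives in $(t,z,y)$ of order $j\le\lceil s\rceil$ of both expectations are bounded by $C\rho^jh^{s-j}$. Over a distance $u$, those of order $\underline s$ change by at most
$C\rho^{\lceil s\rceil}h^{s-\underline s}\min(1,u/h)\le C\rho^{\lceil s\rceil}u^{s-\underline s}$.
The denominator is at least $1/2$. Thus $v$ has $s$-H\"older norm at most $C\rho^c$ jointly in $(t,z,y)$, uniformly in $h$ and $\omega$. The families belong to the stated classes when $B_0$ is large.

\emph{Step 2: separation.}
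Let $p_\omega$ be the density of $\tX$ given $Y$, and let $d_H$ be the Hamming distance. We claim that
\begin{equation}\label{eq:sep}
\Ebb_Y\|p_\omega(\cdot\mid Y)-p_{\omega'}(\cdot\mid Y)\|_1\ge c\|\Psi_\omega-\Psi_{\omega'}\|_1\ge c\,h^{s+d_0}d_H(\omega,\omega').
\end{equation}
The second inequality holds because the bumps have disjoint supports. In (III) with $\varepsilon=0$, the first is immediate. In (I), put $\sigma=\sigma_{1-\varepsilon}$ and $\varrho=\lambda b_{1-\varepsilon}/\sigma$. For $\varepsilon\le1/2$ we have $\varrho\in[1/2,1]$. Gaussian conditioning gives
\[
p_\omega(x\mid y)=\varphi_\sigma(x)\big\{1+\Psi_\omega(y)\,e^{-(1-\varrho^2)/2}\sin(\varrho x_1/\sigma)\big\},
\]
which implies \eqref{eq:sep}. In (II), put $D_0=\Psi_\omega-\Psi_{\omega'}$. The claim is immediate for $\varepsilon=0$. For $\varepsilon>0$, after rescaling $\tX$ by $1/(1-\varepsilon)$, the left side of \eqref{eq:sep} equals
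\[
\|D_0*\varphi_{\varepsilon/(1-\varepsilon)}\|_1\ge\|D_0\|_1-C\varepsilon\|\nabla D_0\|_1\ge(1-C\varepsilon/h)\|D_0\|_1 .
\]
So \eqref{eq:sep} holds in (II) when $\varepsilon\le ch$.

\emph{Step 3: testing.}
Let $d_H(\omega,\omega')=1$. The $\chi^2$ divergence between the two laws of one observation is at most $Ch^{2s+d_0}$. In (I) and (III), the unlabeled observations contribute nothing. In all three families, the KL divergence between the laws of the data is therefore at most $Cn_*h^{2s+d_0}\le C$.

Assouad's lemma \citep[Theorem~2.12]{tsybakov2009} states that, if neighboring vertices of a $J$-dimensional hypercube have KL divergence at most $C$, then every estimator satisfies $\max_\omega\Ebb_\omega d_H(\widehat\omega,\omega)\ge Je^{-C}/4$. Here $J=h^{-d_0}$. Given $\widehat P$, let $p_{\widehat\omega}$ be the member of the family nearest to it in averaged total variation. By the triangle inequality and \eqref{eq:sep}, the expected averaged total variation error of $\widehat P$ is at least $ch^s$ for some $\omega$. The inequalities of Pinsker and Jensen give
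\[
\max_\omega\cR_\varepsilon(\widehat P)\ge ch^{2s}\ge c\,n_*^{-2s/(2s+d_0)}.
\]
Family (I) proves (b). Families (I) and (II) prove (a), and families (II) and (III) prove (c), since the maximum of two rates is at least half their sum. \qed

\end{document}
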